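\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}[theorem]{Invariant}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\F}{\mathcal{F}}
\newcommand{\cd}[1]{\texttt{#1}}

\begin{document}

\title{Separating First-Come First-Served\\ from Ordinary Mutual Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queue locks use $O(1)$ remote memory references (RMRs) per passage and serve processes in first-come first-served (FCFS) order. We prove that a machine can support the first property without supporting both. Consider $N$ processes that use reads, writes, compare-and-swap and \emph{put-or-take}, a simple but non-standard fetch-and-$\phi$ primitive. On this machine lockout-free mutual exclusion costs $O(1)$ RMRs, whereas FCFS mutual exclusion costs $\Theta(\sqrt{\log N})$. To our knowledge this is the first asymptotic separation between the RMR complexities of the two problems.

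We also determine which fixed sets of fetch-and-$\phi$ primitives, added to reads, writes and compare-and-swap, admit a constant-RMR FCFS lock. If a one-shot version of the rank of Anderson and Kim is infinite, such a lock exists. Otherwise every FCFS lock needs $\Omega(\sqrt{\log N})$ RMRs. All bounds are for deterministic algorithms in the worst case, and hold in both the cache-coherent and distributed shared memory models. Our FCFS algorithms use unbounded counters and arrays, which the lower bound allows.
\end{abstract}

\section{Introduction}\label{sec:intro}

A mutual exclusion algorithm, or \emph{lock}, lets $N$ asynchronous processes take turns in a \emph{critical section} (CS). In each \emph{passage} a process leaves its non-critical section (NCS), runs an entry protocol, uses the CS, and runs an exit protocol. \emph{Lockout freedom} guarantees that every passage ends, but says nothing about the order of service. The standard requirement on the order is Lamport's \emph{first-come first-served} (FCFS) property \cite{lamport}. The entry protocol starts with a bounded piece of code, the \emph{doorway}, and a process that has finished its doorway cannot be overtaken by one that has yet to begin.

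\subsection{RMR Complexity of Fair Locks}

The cost of a passage is the number of its \emph{remote memory references} (RMRs), the accesses that cannot be served by the cache or local memory of the process. In the best understood settings, FCFS is free under this measure. With reads and writes, both ordinary and FCFS locks cost $\Theta(\log N)$ RMRs \cite{ya,ahw,dg}. With fetch-and-store or fetch-and-increment, both cost $O(1)$ \cite{tand,mcs,craig,ak}.

Golab \cite{golab} explained the second coincidence by a common structure. He defined a queue-like object, MutexQueue, extracted it from two constant-RMR locks, and showed that it yields an FCFS lock. He also pointed to an algorithm that does not fit this pattern. The generic lock of Anderson and Kim \cite{ak} takes $O(1)$ RMRs with any fetch-and-$\phi$ primitive of \emph{rank} $2N$, but it is not FCFS. He recorded as open whether such a large rank is necessary.

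Two questions arise. Does every machine with a constant-RMR lock have a constant-RMR FCFS lock? If not, which machines do?

\subsection{Contributions of This Paper}

The answer to the first question is no. The separating primitive is \emph{put-or-take}. It returns the old value of a variable and replaces it by
\[
\phi(\mathit{old},\mathit{input})=
\begin{cases}
\mathit{input} & \text{if } \mathit{old}=\bot,\\
\bot & \text{otherwise.}
\end{cases}
\]
Thus it fills an empty variable and empties a full one. It is not a standard hardware instruction.

Throughout, algorithms are deterministic and costs are worst-case per passage. Each result holds in both the cache-coherent (CC) and distributed shared memory (DSM) models.

\begin{theorem}\label{thm:sep}
Suppose that the available operations are read, write, compare-and-swap (CAS) and put-or-take.
\begin{enumerate}
\item[(a)] There is a lockout-free lock with RMR complexity $O(1)$. It has a bounded exit protocol and uses $O(N)$ variables of $O(\log N)$ bits.
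\item[(b)] Every deadlock-free FCFS lock has RMR complexity $\Omega(\sqrt{\log N})$, regardless of the number and size of its variables.
\item[(c)] There is a lockout-free FCFS lock, using unbounded counters and arrays, with RMR complexity $O(\sqrt{\log N})$.
\end{enumerate}
\end{theorem}

Hence no general transformation using reads, writes and CAS can make every lock FCFS at a constant-factor cost. Part (b) holds even if each process may be overtaken $N^{1-\varepsilon}$ times, for any fixed $\varepsilon>0$.

To answer the second question we use a one-shot version of rank. The \emph{spread} of a set of primitives is the largest $k$ such that some $k$ operations, applied to some initial value in any order, never make a value repeat. Fetch-and-store and fetch-and-increment on unbounded variables have infinite spread. CAS and put-or-take have constant spread.

\begin{theorem}\label{thm:dich}
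Let $\F$ be a set of fetch-and-$\phi$ operations that contains CAS and does not depend on $N$. Consider algorithms that use reads, writes and $\F$.
\begin{enumerate}
\item[(a)] If $\F$ has infinite spread, then there is a lockout-free FCFS lock, using unbounded counters and arrays, with RMR complexity $O(1)$.
\item[(b)] If $\F$ has finite spread, then every deadlock-free FCFS lock has RMR complexity $\Omega(\sqrt{\log N})$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:sep}(c), the gap in this dichotomy cannot be widened. The rank question therefore has two answers. For ordinary locks, a primitive of constant rank can suffice. For FCFS locks built from a fixed instruction set, unbounded rank is exactly what constant cost requires.

The lower bound also applies to standard instructions. With CAS and atomic AND, OR, XOR, MIN and MAX on $w$-bit words, FCFS locks need $\Omega(\sqrt{\log N/\log w})$ RMRs (Corollary~\ref{cor:lb}).

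\section{Related Work}\label{sec:related}

Table~\ref{tab} places our bounds among the known ones. Yang and Anderson \cite{ya} gave an $O(\log N)$-RMR lock from reads and writes. Attiya, Hendler and Woelfel \cite{ahw} proved the matching lower bound, which extends to CAS \cite{ghhw}. Danek and Golab \cite{dg} studied whether FCFS is more expensive, and showed that with reads and writes it is not. Anderson and Kim \cite{ak} introduced rank. Besides their generic lock, which we use in Theorem~\ref{thm:dich}(a), they obtained $O(\log_r N)$ RMRs from rank $r$ using a tree of locks.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Primitives besides read, write and CAS & Ordinary lock & FCFS lock\\ \hline\hline
none & $\Theta(\log N)$ \cite{ya,ahw,ghhw} & $\Theta(\log N)$ \cite{dg}\\ \hline
fetch-and-store or fetch-and-increment & $O(1)$ & $O(1)$, see \cite{golab}\\ \hline
any set of infinite spread & $O(1)$ \cite{ak} & $O(1)$, new\\ \hline
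put-or-take & $O(1)$, new & $\Theta(\sqrt{\log N})$, new\\ \hline
\end{tabular}
\caption{Worst-case RMR complexity in the CC and DSM models.}\label{tab}
\end{table}

Our lower bound erases some processes and runs others to completion, as in the proofs of Cypher \cite{cypher} and of Anderson and Kim \cite{aklb}. From Chan and Woelfel \cite{cw} we take the device of maintaining one schedule for every subset of the hidden processes. Their bound is for recoverable locks, where a process that learns too much can be crashed. Here there are no crashes, so we hide whole groups of processes that know about each other.

Our algorithms borrow several ideas. Pairing processes at a shared slot, and splitting them evenly with toggle bits, both appear in diffracting trees \cite{sz}. Our Indicator object is a blocking relative of the nonzero indicator of Ellen, Lev, Luchangco and Moir \cite{snzi}. Draining two indicators in alternation is the grace-period technique of read-copy update \cite{rcu}.

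\section{Road Map}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:team} gives the constant-RMR lock and Section~\ref{sec:lb} the lower bound; together they prove the separation. Section~\ref{sec:generic} builds an FCFS lock from an ordinary lock and two Indicators. Sections~\ref{sec:spread} and~\ref{sec:toggle} implement Indicator in two ways, which gives the two FCFS upper bounds. Section~\ref{sec:conc} lists open problems.

\section{Model of Computation and Definitions}\label{sec:model}

\paragraph{Steps and histories.}
There are $N\ge2$ deterministic processes, numbered from $0$, and any number of shared variables. Let $\F$ be a set of functions from values to values. A \emph{step} reads a variable, writes it, or \emph{applies} some $f\in\F$ to it. An application atomically replaces the value $s$ by $f(s)$ and returns $s$. A write returns nothing. A fetch-and-$\phi$ primitive contributes one function $\phi(\cdot,\mathit{input})$ to $\F$ for each input. We always include the CAS functions in $\F$.

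Beginning a passage, finishing the doorway, entering or leaving the CS, and ending the passage are recorded as steps that access no variable. A \emph{schedule} is a sequence of process identifiers, and it determines a history. A history is \emph{fair} if no process stops outside the NCS.

\paragraph{Correctness properties.}
Every lock satisfies mutual exclusion. It is \emph{lockout-free} if every passage ends in every fair history. It is \emph{deadlock-free} if this holds in every fair history in which finitely many passages begin. Code is \emph{bounded} if a process always finishes it within a bounded number of its own steps. The doorway is a bounded prefix of the entry protocol.

A lock is \emph{$b$-fair} if, between the end of the doorway of a process $p$ and the entry of $p$ into the CS, at most $b$ passages both begin and enter the CS. FCFS is the case $b=0$.

\paragraph{RMRs.}
In the DSM model each variable has at most one \emph{home} process, and every access by another process is an RMR. In the CC model variables have no home. Every write or application is an RMR. A read is an RMR unless the process has read the variable before and nobody has since written it or applied a function to it.

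The lower bound uses only two facts, which hold in both models. If the home of $x$ is not $p$, then:
\begin{itemize}
\item[(R1)] the first access of $p$ to $x$ is an RMR;
\item[(R2)] every access of $p$ to $x$ other than a read is an RMR.
\end{itemize}

\paragraph{Spread.}
A \emph{list} is an indexed family of functions from $\F$; different entries may be the same function. A list of length $k$ is \emph{repetition-free from $s$} if, in whatever order its entries are applied starting from $s$, the $k+1$ values of the variable are distinct. The \emph{spread} of $\F$ is the supremum of the lengths of such lists, over all $s$.

A sublist of a repetition-free list is repetition-free. Such a list has at most one CAS entry: two entries that change $s$ both expect $s$, so the second fails. It has at most two put-or-take entries, since any three visit $\bot$ twice. So the machine of Theorem~\ref{thm:sep} has spread at most $3$.

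Given a repetition-free list of length $2N^2$, let each process cycle through $2N$ entries of its own. The first $2N$ applications then use distinct entries, so they produce distinct values that differ from the initial one. This gives rank at least $2N$ in the sense of \cite{ak}. Conversely, rank $2N$ gives a repetition-free list with one entry per process. We use the theorem of Anderson and Kim in the following form.

\begin{fact}[\cite{ak}]\label{fact:ak}
If $\F$ has spread at least $2N^2$, then there is a lockout-free $N$-process lock from reads, writes and $\F$ with RMR complexity $O(1)$ in the CC and DSM models.
\end{fact}

\section{Constant-RMR Lock Using Put-or-Take}\label{sec:team}

Algorithm TEAM (Figure~\ref{fig:team}) organizes waiting processes into linked lists called \emph{teams}. Teams meet at a single variable $X$, where they also meet a token that represents the lock. Two teams that meet merge. A team that meets the token is served in list order.

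After a merge somebody has to bring the new team back to $X$, and a team can merge many times. To share this work, each team has a \emph{spare}, a member that has not yet done it. A merge uses one of the two spares and keeps the other.

\begin{figure}[ht]
\small
\begin{verbatim}
Shared:  X, initially TOKEN;  Next[0..N-1];
         Mail[0..N-1], initially nil (Mail[p] has home p)

Passage of process p:
 1  Next[p] := nil;  D := (first: p, last: p, spare: p)
 2  repeat
 3      Play(D)
 4      wait until Mail[p] != nil;  D := Mail[p];  Mail[p] := nil
 5  until D = GO
 6  CS
 7  if Next[p] != nil then Mail[Next[p]] := GO else Play(TOKEN)

Play(D):
 8  E := put-or-take(X, D)
 9  if E = nil then return
10  else if D = TOKEN then Mail[E.first] := GO
11  else if E = TOKEN then Mail[D.first] := GO
12  else Next[D.last] := E.first
13       Mail[D.spare] := (D.first, E.last, E.spare)
\end{verbatim}
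\caption{Algorithm TEAM. The value \cd{nil} is $\bot$.}\label{fig:team}
\end{figure}

\subsection{Proof of Correctness}

Call a process \emph{waiting} from its write at line~1 until \cd{GO} is mailed to it. A \emph{descriptor} is a triple (first, last, spare).

\begin{invariant}\label{inv:team}
The following hold at all times.
\begin{enumerate}
\item[(a)] The token is in exactly one place: in $X$, with a process executing \cd{Play}, or with a process $z$ that has been mailed \cd{GO} and has not passed the token on at line~7.
\item[(b)] The waiting processes are partitioned into lists, linked by \cd{Next} and ending in $\bot$. If $z$ exists, one of these, possibly empty, starts at $\cd{Next}[z]$. The others are the teams.
\item[(c)] Each team has exactly one descriptor. It is in $X$, in the mailbox of a member, or with a process that is executing or about to execute \cd{Play}. It names the ends of the list and a member that has not been mailed a descriptor in its current passage.
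\item[(d)] A nonempty mailbox holds the descriptor of its owner's team, or holds \cd{GO} and belongs to $z$.
\end{enumerate}
\end{invariant}

\begin{proof}
We use induction on the history. Line~1 creates a team of one. Line~4 removes an item from a mailbox. Line~8 either moves the caller's item into an empty $X$, or moves the item in $X$ to the caller, who then has two items.

If one of these is the token, line~10 or~11 discards the descriptor and makes the first member of that team the process $z$. Otherwise line~12 joins two distinct teams, and we regard the triple in line~13 as replacing their descriptors at that moment. Line~13 mails it to one old spare. The other old spare is a different process and remains unused.

Line~7 moves the token to the next process on the list of $z$, or into \cd{Play} if that list is empty. By (a), (c) and (d), every mailbox is empty just before an item is mailed to it, so nothing is overwritten.
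\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
A process in the CS has the token, so mutual exclusion follows from Invariant~\ref{inv:team}(a). The exit protocol has no loop.

Consider a fair history. Once a team meets the token, \cd{GO} travels down its list and the last member calls \cd{Play(TOKEN)}. Suppose that $p$ waits forever. Then its team never meets the token. The team grows with each merge, so it merges only finitely often. After its last merge, or its creation if there is none, its descriptor is played. It must be deposited in $X$ and never taken. From then on the token is outside $X$, so some process eventually executes line~8 with the token. That step takes the descriptor, a contradiction.

By Invariant~\ref{inv:team}(c), a process is mailed at most one descriptor per passage, so its loop runs at most twice. Each wait is local in the DSM model. In the CC model it costs $O(1)$ RMRs, because the first write to the mailbox ends it. The space bound is clear from the code.
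\end{proof}

\section{Lower Bound for FCFS Locks}\label{sec:lb}

In Algorithm TEAM, a process may deposit itself in $X$ and be taken by a second process that then stalls. No trace of the pair remains in $X$. This is harmless for an ordinary lock, because the first process can wait for the second. In a doorway it cannot wait, and it must leave a trace that later arrivals will find. We show that an adversary can keep removing such traces.

\subsection{Absorbing Sets of Primitives}

For a sequence $P$ of distinct list entries, let $P(s)$ be the result of applying them in order to $s$. A \emph{loop at $s$} is a nonempty such sequence $C$ with $C(s)=s$.

Let $r,d\ge2$ be integers. We call $\F$ \emph{$(r,d)$-absorbing} if the following holds for every value $s$, every integer $L\ge1$ and every list of length $dL$. There are a possibly empty sequence $P$ and $L$ loops at $P(s)$, such that these $L+1$ sequences are pairwise disjoint and each has length at most $r$.

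\begin{lemma}\label{lem:absorb}
If $\F$ has spread less than $r$, where $r\ge 2$, then $\F$ is $(r,\,4r\cdot r!)$-absorbing.
\end{lemma}

\begin{proof}
Fix $s$, $L$ and a list of length $n=4r\cdot r!\cdot L$. For each sequence $P$ of fewer than $r$ distinct entries, choose a maximal family of disjoint loops at $P(s)$ that avoid $P$ and have length at most $r$. Suppose that every such family has fewer than $L$ loops. Its union $U(P)$ then has fewer than $rL$ entries. By maximality, $U(P)$ meets every loop at $P(s)$ that avoids $P$ and has length at most $r$.

Choose distinct entries $x_1,\dots,x_r$ uniformly at random. For distinct indices $i_1,\dots,i_k$, where $k\ge 1$,
\[
\Pr\bigl[x_{i_k}\in U(x_{i_1},\dots,x_{i_{k-1}})\bigr]<\frac{rL}{n-r}\le\frac{1}{3\,r!}.
\]
There are fewer than $3\,r!$ such index sequences, so some choice avoids all these events. Since the spread is less than $r$, some ordering of this choice repeats a value. That ordering starts with a sequence $P$ followed by a loop at $P(s)$. The loop meets $U(P)$, which is one of the avoided events.
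\end{proof}

\begin{lemma}\label{lem:bitwise}
For $w\ge3$, the set consisting of CAS and of AND, OR, XOR, MIN and MAX on $w$-bit words is $(w+1,\,6(w+1))$-absorbing.
\end{lemma}

\begin{proof}
A list of length $6(w+1)L$ has $(w+1)L$ entries of one kind. For XOR, split them into $L$ sets of $w+1$. Each set has a nonempty subset whose operands sum to zero over $\mathbb{F}_2$, and this subset is a loop at $s$.

For AND or OR, keep applying entries that change the value until none does. This takes at most $w$ entries. For MIN or MAX, apply the entry with the extreme operand. In these four cases each remaining entry is a loop of length one.

For CAS, either $L$ entries leave $s$ unchanged, or at least $L+1$ entries expect $s$ and change it. In the latter case apply one of them, after which the others fail.
\end{proof}

\subsection{The Adversary}

\begin{theorem}\label{thm:lb}
Let $\F$ be $(r,d)$-absorbing. If a deadlock-free $b$-fair lock uses reads, writes and $\F$, and incurs at most $R\ge1$ RMRs per passage in the CC or DSM model, then
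\[
N<(b+1)\bigl(48\,d\,R^2\,r^{R+1}\bigr)^{R+1}.
\]
\end{theorem}

Fix such a lock. An \emph{$i$-arrangement} consists of a finite schedule $\alpha$, a set $\Phi$ of \emph{finished} processes, and a collection of nonempty sets of processes called \emph{groups}. The groups and $\Phi$ are pairwise disjoint, and only their members occur in $\alpha$. Each group has a \emph{leader}. Each variable is either \emph{owned} by one group or \emph{free}.

For a set $I$ of groups, let $\alpha_I$ be the restriction of $\alpha$ to $\Phi$ and the groups in $I$. We write $\alpha_G$ for $\alpha_{\{G\}}$. We require the following for every $I$.
\begin{itemize}
\item[(A1)] Every process that occurs in $\alpha_I$ takes the same steps, with the same responses, as in $\alpha$.
\item[(A2)] If $x$ is owned by a group $G\in I$, its value after $\alpha_I$ is its value after $\alpha_G$. Otherwise it is its value after $\alpha_\emptyset$.
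\item[(A3)] Each group owns every variable whose home is one of its members.
\item[(A4)] Each finished process has performed one passage and is in the NCS. No member of a group has gone past the end of its first doorway.
\item[(A5)] Each group has at most $r^i$ members, and its leader has taken at least $i$ steps of the kind described in (R2).
\end{itemize}

To \emph{erase} a group, we delete it and its steps, and declare its variables free. This preserves (A1)--(A5).

\begin{lemma}\label{lem:round}
Given an $i$-arrangement with $m\ge12(b+1)R^2$ groups, there is an $(i+1)$-arrangement with at least $m/(48\,d\,R^2r^{i+1})$ groups.
\end{lemma}

\begin{proof}
\textbf{Step 1: advance the leaders.}
A step of the leader of $G$ is \emph{critical} if it is a write or an application on a variable that $G$ does not own. By (A3), such a step is of the kind described in (R2).

For each $G$, run its leader alone after $\alpha_G$ until it has finished its doorway or is about to take a critical step. This run is finite because the doorway is bounded. By (R1) and (A3), the run and the pending critical step together access at most $R$ variables that $G$ does not own.

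Draw an edge from $G$ to each group that owns one of these variables. All out-degrees are at most $R$, so there is an independent set of at least $m/(2R+1)\ge m/(3R)$ groups. Erase the other groups, and append the runs of the remaining leaders to $\alpha$. Each run modifies only variables of its own group, and reads only those variables and free ones. Hence (A1)--(A5) still hold, and every pending critical step is on a free variable.

\medskip\noindent
\textbf{Step 2: few leaders have finished the doorway.}
Pick a group $G'$ and a process $q\in G'$. After $\alpha_\emptyset$ every process is in the NCS and $q$ has taken no step. By deadlock freedom, $q$ can now perform $b+1$ passages alone. By (R1) and (A3), this run accesses variables owned by at most $(b+1)R$ groups other than $G'$.

Let $G\ne G'$ be a group that is not among these. By (A2), $q$ performs the same run after $\alpha_G$. If the leader of $G$ had finished its doorway, this history would violate $b$-fairness.

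So at most $(b+1)R+1\le2(b+1)R$ leaders have finished their doorways. Erase their groups. The number $m'$ of remaining groups satisfies
\[
m'\ge \frac{m}{3R}-2(b+1)R\ge\frac{m}{6R},
\]
and each of their leaders is about to take a critical step.

\medskip\noindent
\textbf{Step 3: take the critical steps.}
Let $n_x$ be the number of leaders about to access $x$. Call $x$ \emph{crowded} if $n_x\ge D$, where $D=4dRr^{i+1}$.

\smallskip\noindent
\textbf{Case A:} at least $m'/2$ leaders are about to access variables that are not crowded. Keep one leader for each such variable, and erase all other groups. Let each kept leader take its step, and make its group the owner of the variable. This gives an $(i+1)$-arrangement with at least $m'/(2D)$ groups.

\smallskip\noindent
\textbf{Case B:} at least $m'/2$ leaders are about to access crowded variables. Treat each crowded variable $x$ as follows. Since $x$ is free, its value $s$ is the same after every $\alpha_I$.
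\begin{itemize}
\item Suppose that at least $n_x/2$ of the pending steps on $x$ are writes. Append these writes. The group of the last writer is \emph{exposed}, and the groups of the other writers \emph{survive}.
\item Otherwise, apply the definition of absorbing to the pending applications, with $L=\lfloor n_x/(2d)\rfloor$. Append the steps of $P$, and then the $L$ loops one after another. The groups of the leaders in $P$ are \emph{exposed}. For each loop, merge the groups of its leaders into one \emph{surviving} group. This group inherits their variables and has one of those leaders as its leader.
\end{itemize}
Erase every group that is neither exposed nor surviving. Move the members of exposed groups into $\Phi$ and free their variables.

Each loop starts and ends at $P(s)$. Each surviving write returns nothing and is overwritten by an exposed one. So the responses of the new steps, and the final value of $x$, do not depend on which surviving groups are present. Thus (A1)--(A3) hold, with $x$ still free, and (A5) holds for $i+1$.

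It remains to restore (A4). After the new schedule $\alpha_\emptyset$, only exposed processes are outside the NCS. By deadlock freedom there is a finite schedule $\beta$ in which they all end their passages. Erase every surviving group that owns a variable accessed in $\beta$, and append $\beta$ to $\alpha$. Now $\beta$ accesses only free variables, so it runs identically after every $\alpha_I$. The result is an $(i+1)$-arrangement.

We count its groups. Each crowded $x$ yields at least $\lfloor n_x/(2d)\rfloor$ surviving groups. This number is at least $2Rr^{i+1}$ and at least $n_x/(4d)$. The same $x$ yields at most $r^{i+1}$ exposed processes. By (R1) and (A3), each of them accesses at most $R$ variables owned by surviving groups. So at most half of all surviving groups are erased, and at least $m'/(16d)\ge m'/(2D)$ remain.

\smallskip
In both cases we keep at least $m'/(2D)\ge m/(48\,d\,R^2r^{i+1})$ groups.
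\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $Z=48\,d\,R^2r^{R+1}$ and suppose that $N\ge(b+1)Z^{R+1}$. The empty schedule, with $N$ singleton groups that own their home variables, is a $0$-arrangement. Since $Z\ge12R^2$, Lemma~\ref{lem:round} gives, for each $i\le R+1$, an $i$-arrangement with at least $(b+1)Z^{R+1-i}$ groups. For $i=R+1$, some leader has incurred $R+1$ RMRs in one passage, a contradiction.
\end{proof}

\begin{corollary}\label{cor:lb}
Fix $\varepsilon>0$, and consider deadlock-free $b$-fair locks with $b\le N^{1-\varepsilon}$ and RMR complexity $R$.
\begin{enumerate}
\item[(a)] If $\F$ is fixed and has finite spread, then $R=\Omega(\sqrt{\log N})$.
\item[(b)] If $\F$ may depend on $N$ and $R=O(1)$, then its spread is $\Omega(\log N/\log\log N)$.
\item[(c)] For the instructions of Lemma~\ref{lem:bitwise}, $R=\Omega(\sqrt{\log N/\log w})$.
\end{enumerate}
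\end{corollary}

\begin{proof}
Theorem~\ref{thm:lb} gives $\log N=O(R^2\log r+R\log d)$. Substitute the parameters from Lemma~\ref{lem:absorb} or Lemma~\ref{lem:bitwise}.
\end{proof}

Part (a) proves Theorems~\ref{thm:sep}(b) and~\ref{thm:dich}(b).

\section{Generic FCFS Algorithm}\label{sec:generic}

\subsection{The Indicator Type}

An Indicator has operations \cd{Arrive}, \cd{Depart} and \cd{Query}. Each process alternates between \cd{Arrive} and \cd{Depart}. It is \emph{present} from the invocation of \cd{Arrive} until the matching \cd{Depart} returns. We require the following.
\begin{itemize}
\item[(I1)] If a \cd{Query} returns false, then for every \cd{Arrive} that returned before this \cd{Query} began, the matching \cd{Depart} has been invoked.
\item[(I2)] If a \cd{Query} returns true, then some process is present at some time during it.
\item[(I3)] \cd{Arrive} is bounded. In a fair history every \cd{Query} returns. Every \cd{Depart} also returns, provided that each \cd{Arrive} is eventually followed by an invocation of \cd{Depart}.
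\end{itemize}
In particular, \cd{Depart} is allowed to wait for other processes.

\subsection{The Algorithm}

Algorithm FAIR (Figure~\ref{fig:fair}) gives each passage a stamp, and serves the stamps in increasing order. Concurrent doorways may share a stamp. A process \emph{checks in} by executing lines 3--5. Before serving a stamp, the algorithm makes sure that every process with priority over it has checked in. The Indicators provide this assurance.

\begin{figure}[ht]
\small
\begin{verbatim}
Shared:  Clock = 1;  Phase = 0;  Open = 0;  Busy = false;
         Indicators I[0], I[1];  ordinary lock M;
         empty linked lists Ready and Bucket[1..];  integers Due[1..];
         Go[0..N-1], initially false (Go[p] has home p)

Passage of process p (lines 1-2 are the doorway):
 1  t := Clock;  CAS(Clock, t, t+1)
 2  k := Phase mod 2;  I[k].Arrive()
 3  holding M:  if t <= Open then append p to Ready
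 4              else { if Bucket[t] is empty then Due[t] := Phase + 2;
 5                     append p to Bucket[t] }
 6  I[k].Depart()
 7  holding M:  Advance()
 8  wait until Go[p];  Go[p] := false
 9  CS
10  holding M:  Busy := false;  Advance()

Advance():
11  do twice:  if not I[(Phase+1) mod 2].Query() then Phase := Phase + 1
12  if Bucket[Open+1] is nonempty and Phase >= Due[Open+1] then
13      Open := Open + 1;  splice Bucket[Open] onto the end of Ready
14  if not Busy and Ready is nonempty then
15      remove the first process q of Ready;  Busy := true;  Go[q] := true
\end{verbatim}
\caption{Algorithm FAIR.}\label{fig:fair}
\end{figure}

\subsection{Proof of Correctness}

\begin{theorem}\label{thm:generic}
Suppose that $M$ is lockout-free, and that each passage through $M$ and each Indicator operation costs at most $R\ge 1$ RMRs. Then Algorithm FAIR is a lockout-free FCFS lock with RMR complexity $O(R)$.
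\end{theorem}

\begin{proof}
\textbf{Mutual exclusion.} Line~15 admits a process only when \cd{Busy} is false. It sets \cd{Busy}, which stays true until that process has left the CS. Processes enter the CS in the order in which they join \cd{Ready}.

\medskip\noindent
\textbf{FCFS.} Suppose that $p$ finishes its doorway before $q$ begins. After line~1, \cd{Clock} exceeds the caller's stamp, so $t_p<t_q$. Let $\tau$ be the time of the first check-in with stamp $t_q$. An empty bucket is never opened, so this check-in sets $\cd{Due}[t_q]$. At time $\tau$ we have $\cd{Clock}>t_q$. Hence $q$ has already read \cd{Clock}, and $p$ has finished \cd{Arrive}.

Bucket $t_q$ opens only after \cd{Phase} has been incremented twice after $\tau$. So each Indicator has returned false to a query that began after $\tau$. By (I1), $p$ has reached line~6 and has therefore checked in. Just before bucket $t_q$ opens, $\cd{Open}=t_q-1\ge t_p$, so $p$ has already joined \cd{Ready}. Process $q$ joins it no earlier than this opening.

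\medskip\noindent
\textbf{Lockout freedom.} Consider a fair history. Queries return, so every section of code under $M$ ends. Thus every \cd{Arrive} is followed by \cd{Depart}, which returns by (I3). A process can therefore be stuck only at line~8.

After each \cd{Advance}, either \cd{Ready} is empty or some admitted process has yet to execute line~10. An insertion at line~3 is followed by line~7. Hence every process that joins \cd{Ready} is admitted.

Suppose that some process stays in a bucket forever. Then \cd{Open} has a final value $c$, and \cd{Clock} exceeds $c+1$. Some process therefore has stamp $c+1$, and bucket $c+1$ becomes nonempty.

At least one \cd{Advance} begins after both $\cd{Open}=c$ holds and this bucket is nonempty. Indeed, if the later event is the check-in, then line~7 follows it. If it is the opening of bucket $c$, then the members of that bucket later execute line~10. Every such \cd{Advance} must find $\cd{Phase}<\cd{Due}[c+1]$ at line~12. So \cd{Phase} has a final value $j<\cd{Due}[c+1]$.

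If there is a last \cd{Advance}, then no process is present during it, since that process would later execute line~7. By (I2) both of its queries return false. This raises \cd{Phase} to at least $\cd{Due}[c+1]$, a contradiction.

Otherwise \cd{Advance} runs infinitely often. Once $\cd{Phase}=j$, only finitely many more arrivals use $I[(j+1)\bmod2]$, and they all depart. By (I2) a later query returns false and increments \cd{Phase}, again a contradiction.

\medskip\noindent
\textbf{RMR complexity.} A passage uses $M$ three times and performs six Indicator operations. All else, including the wait at line~8, costs $O(1)$ RMRs.
\end{proof}

\section{Implementation of Indicator Using Infinite Spread}\label{sec:spread}

Fix a list of length $2N^2$ that is repetition-free from a value $s_0$, and give $2N$ entries to each process. The applications to a variable then trace a simple path through its values. A departing process reports the edges that it contributed, so an unreported edge reveals a present process.

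The list is finite, so we move to a fresh variable after every $N$ departures. A round-robin scan catches processes that are too slow to follow. In Figure~\ref{fig:spread}, the lock $L$ is that of Fact~\ref{fact:ak}. Each set is stored as a bit array together with its size.

\begin{figure}[ht]
\small
\begin{verbatim}
Shared:  Count = 0;  Flag[0..N-1] = false;  Seen = {};  lock L;
         for each g >= 0:  V[g] = s0,  Odd[g] = {s0}

Arrive by p:
 1  Flag[p] := true;  g := floor(Count / N)
 2  for j in {g, g+1}: apply to V[j] an entry of p not yet used on V[j]

Depart by p, holding L:
 3  Flag[p] := false;  remove p from Seen
 4  for each application at line 2, which changed V[j] from a to a':
 5      flip the membership of a and of a' in Odd[j]
 6  if Flag[Count mod N] then add (Count mod N) to Seen
 7  Count := Count + 1

Query, holding L:
 8  g := floor(Count / N);  return (Seen != {} or Odd[g] != {V[g]})
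\end{verbatim}
\caption{Indicator from a repetition-free list.}\label{fig:spread}
\end{figure}

\subsection{Proof of Correctness}

\begin{lemma}\label{lem:spreadind}
Figure~\ref{fig:spread} implements an Indicator with $O(1)$ RMRs per operation.
\end{lemma}

\begin{proof}
The cost and (I3) follow from the code and Fact~\ref{fact:ak}.

Successive arrivals of one process read different values of \cd{Count}. So each process applies at most $2N$ entries to $V[j]$, and the successive values $s_0,\dots,s_m$ of $V[j]$ are distinct. The set $\cd{Odd}[j]$ is the symmetric difference of $\{s_0\}$ and the reported pairs $\{s_{i-1},s_i\}$. It equals $\{s_m\}$ exactly when all $m$ pairs have been reported. A member of \cd{Seen} is present, and so is a process with an unreported pair. This proves (I2).

For (I1), suppose that $p$ finished \cd{Arrive} before a query began, having computed $g$ at line~1, and has not invoked \cd{Depart}. If the query computes $g$ or $g+1$ at line~8, then $p$ has an unreported pair for that variable. Otherwise, all $N$ departures that started with $\lfloor\cd{Count}/N\rfloor=g+1$ executed line~6 after $p$ set its flag, so $p\in\cd{Seen}$. In both cases the query returns true.
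\end{proof}

Lemma~\ref{lem:spreadind}, Fact~\ref{fact:ak} and Theorem~\ref{thm:generic} prove Theorem~\ref{thm:dich}(a).

\section{Implementation of Indicator Using Toggles}\label{sec:toggle}

A \emph{toggle} is a readable bit, initially $0$, with an operation that complements it and returns its old value. Put-or-take with a fixed input is a toggle. In this section $L$ is any lockout-free lock with a bounded exit protocol and RMR complexity $R$. Let
\[
h=\bigl\lceil\sqrt{\log_2N}\,\bigr\rceil,\qquad K=2^h,\qquad J=11h.
\]
Place the processes at distinct leaves of a complete $K$-ary tree of height $h$, the \emph{process tree}.

An arriving process could mark its path in this tree with $O(h)$ writes. Removing a mark is expensive, however, because it requires inspecting $K$ children. We arrange that a $K$-way node is marked only when $K$ departing processes will be available to share that work.

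\paragraph{Arriving.}
A process climbs the process tree carrying a bit string $\sigma$ (Figure~\ref{fig:toggle}). To move up to a node $u$, it extends $\sigma$ by the outcome of a toggle and then tries to take the \emph{seat} $(u,\sigma)$. If the seat is occupied, we say that the process \emph{loses at} that toggle. It stops at the root or after $J$ losses, so $|\sigma|\le12h$. Its \emph{address} is the last seat it took, or its own leaf with the empty string $\epsilon$ if it took none.

The process then marks a path in a second tree, the \emph{mark tree}. For each process-tree node $v$ and each string $\sigma$ with $|\sigma|\le12h$, this tree has a node $\langle v,\sigma\rangle$. Its children are a leaf $\mathrm{leaf}(v,\sigma)$ and, if $|\sigma|<12h$, the nodes $\langle v,\sigma0\rangle$ and $\langle v,\sigma1\rangle$. If $v$ is internal, then $\langle v,\epsilon\rangle$ has one more child, $\mathrm{fan}(v)$. The children of $\mathrm{fan}(v)$ are the nodes $\langle c,\epsilon\rangle$ for the $K$ children $c$ of $v$.

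The mark tree has root $\langle\mathrm{root},\epsilon\rangle$ and depth $O(h)$. Only fan nodes have more than four children. Each node stores one bit.

\begin{figure}[ht]
\small
\begin{verbatim}
Shared:  toggles T[u,s], seats Seat[u,s] and marks, all initially 0;
         for each toggle x:  Bal[x] = 0,  Cnt[x] = 0,  a flag (off);
         the number of flagged toggles;  list Batch (empty);  lock L

Arrive by p:
 1  v := leaf of p;  s := empty string;  addr := (v,s);  losses := 0
 2  while v is not the root and losses < J:
 3      u := parent(v);  b := toggle(T[u,s]);  append b to s
 4      if CAS(Seat[u,s], 0, 1) succeeds then { v := u;  addr := (u,s) }
 5      else losses := losses + 1
 6  write 1 to each mark from leaf(addr) up to the root, in that order

Depart by p:
 7  acquire L
 8  write 0 to leaf(addr);  then write 0 to each seat taken at line 4
 9  for each toggle x used at line 3, with outcome b:
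10      Bal[x] := Bal[x] + 1 - 2b;  Cnt[x] := Cnt[x] + 1;  y := read(x)
11      if Bal[x] != y or (Cnt[x] = 1 and p lost at x)
12          then flag x else unflag x
13  append p, with its address and its toggles, to Batch
14  if no toggle is flagged then { run Clean by relay;  release L }
15  else { release L;  wait for the relay and run one share of it }

Query:
16  holding L:  read the root mark;  return true iff it is 1
\end{verbatim}
\caption{Indicator from toggles and CAS.}\label{fig:toggle}
\end{figure}

\paragraph{Departing.}
We call each execution of \cd{Arrive} an \emph{arrival}, and lines 8--13 of the matching \cd{Depart} its \emph{report}. Reports collect in a batch. A flagged toggle is evidence that another report is coming. When line~14 finds no flag, the batch $D$ \emph{closes} and is cleaned.

To \emph{refresh} an internal node of the mark tree, write $0$ to it, read all its children, and write $1$ to it if some child was $1$. The sequential procedure \cd{Clean} refreshes each internal node on the paths of the members of $D$ exactly once, children before parents. It makes one pass through $D$ for each depth, from the deepest upward, and uses temporary tags to skip nodes that it has already refreshed. A last pass removes the tags and resets \cd{Cnt} for the toggles used by $D$.

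\cd{Clean} is executed \emph{by relay} while the closing process holds $L$. The local state of the procedure is handed to the members of $D$ in list order, through mailboxes on which they spin locally. Each member executes up to $ch$ steps, for a sufficiently large constant $c$, and passes the state on. The closing process comes last, and then empties \cd{Batch}. We show below that these shares suffice.

\subsection{Proof of Correctness}

\begin{lemma}\label{lem:flag}
If a report leaves a toggle $x$ flagged, then some arrival has used $x$ and has not yet reported.
\end{lemma}

\begin{proof}
The value of $x$ equals the number of its uses with outcome $0$ minus the number with outcome $1$. The variable $\cd{Bal}[x]$ is the same difference over the reported uses. So $\cd{Bal}[x]\ne y$ implies an unreported use.

Otherwise, the reporting arrival $p$ lost at $x$ and is the only user of $x$ in the current batch. The seat that $p$ tried was held by another arrival $q$, which also used $x$. If $q$ has not reported, we are done. If it has, then it did so in an earlier batch. Moreover, $p$ used $x$ before $q$ released the seat at line~8.

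Consider the last report on $x$ before that of $p$. It is the report of $q$ or a later one, so it read $x$ after $p$ used $x$. It was the last report on $x$ in a closed batch, so it found $\cd{Bal}[x]=y$. Hence, at that read, the unreported uses of $x$ had equally many outcomes $0$ and $1$. One of them is the use by $p$, so there is another. That other use is still unreported.
\end{proof}

\begin{lemma}\label{lem:third}
Let $D$ be a closed batch, $x$ a toggle and $b$ a bit. If $n$ members of $D$ used $x$, then at most $2n/3$ of them obtained $b$ and lost at $x$.
\end{lemma}

\begin{proof}
Between reports, an unflagged toggle has $\cd{Bal}[x]\in\{0,1\}$. This holds both when $D$ starts and when it closes. So within $D$ the numbers of the two outcomes differ by at most one. For $n\ge2$, each is at most $\lceil n/2\rceil\le2n/3$. For $n=1$, the only user did not lose, since otherwise $x$ would have stayed flagged.
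\end{proof}

\begin{lemma}\label{lem:crowd}
If the path of a member of a closed batch $D$ contains $\mathrm{fan}(u)$, then at least $K$ members of $D$ have their leaves below $u$.
\end{lemma}

\begin{proof}
Let $v$ be the node in that member's address. Then $u$ is a proper ancestor of $v$, and it suffices to consider the parent $u$ of $v$. Let $\ell_0$ be its height. Since $v$ is not the root, the member stopped after $J$ losses. Its final string $\sigma$ has length $\ell_0-1+J$.

Let $k$ be the number of members of $D$ below $u$. For $1\le\ell\le\ell_0$ and $0\le i\le J$, let $a(\ell,i)$ count those among them that reach line~2 with $\ell-1$ seats, $i$ losses, and a string that is a prefix of $\sigma$. Put $a(0,i)=a(\ell,-1)=0$. Clearly $a(1,0)=k$.

For $i\ge 1$, the members counted by $a(\ell,i-1)$ are exactly the users in $D$ of the toggles $T[u',\sigma']$, where $u'$ has height $\ell$ in the subtree of $u$ and $\sigma'$ is the prefix of $\sigma$ of length $\ell+i-2$. To be counted by $a(\ell,i)$ as well, such a member must obtain the next bit of $\sigma$ and lose. The only other way to be counted by $a(\ell,i)$, for $(\ell,i)\ne(1,0)$, is to take a seat after being counted by $a(\ell-1,i)$. So Lemma~\ref{lem:third} gives
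\[
a(\ell,i)\le a(\ell-1,i)+\tfrac23\,a(\ell,i-1).
\]
Since $\frac19+\frac23\cdot\frac43=1$, induction yields $a(\ell,i)\le k\,9^{\ell-1}(3/4)^i$. Finally, $a(\ell_0,J)\ge1$ and $(4/3)^{11}>18$, so $k\ge18^h/9^h=K$.
\end{proof}

\begin{corollary}\label{cor:clean}
Cleaning a closed batch $D$ takes $O(h|D|)$ steps.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:crowd}, at most $|D|/K$ fan nodes are refreshed for each height of the process tree. Each costs $O(K)$ steps. The other nodes and the passes through $D$ cost $O(h)$ steps per member.
\end{proof}

\begin{theorem}\label{thm:toggle}
Figure~\ref{fig:toggle} implements an Indicator with $O(R+\sqrt{\log N})$ RMRs per operation.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:clean}, the relay completes \cd{Clean}. Reports, cleanings and queries all take place while $L$ is held, so they do not overlap. The records in \cd{Batch} change only under $L$, so a member may return as soon as it has passed the relay on.

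\medskip\noindent
\textbf{Property (I1).} Suppose that $p$ has finished \cd{Arrive} and has not invoked \cd{Depart}. Only the holder of an address writes its leaf mark, so the leaf mark of $p$ has stayed $1$ since $p$ wrote it.

We claim that each node $z$ on the path of $p$ has been $1$ ever since $p$ wrote it, except during refreshes of $z$. Proceed by induction from the leaf. A refresh that clears $z$ after the write of $p$ then reads the child of $z$ on the path. That child was written by $p$ earlier and is not being refreshed, so it is $1$. The refresh therefore restores $z$. In particular, a query finds the root mark equal to $1$.

\medskip\noindent
\textbf{Property (I2).} Suppose that no process is present when a query reads the root. Then every arrival so far belongs to a batch that has been cleaned, and all leaf marks are $0$.

Let $z$ be an internal node that has ever been written. Each write by line~6 or line~8 in the subtree of $z$ is followed by a refresh of $z$, in the cleaning of the writer's batch. Each refresh of a child of $z$ is also followed by a refresh of $z$. So the last refresh of $z$ reads the current values of its children, and $z$ is not written by anyone else once that refresh has begun. By induction from the leaves, all marks are $0$.

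\medskip\noindent
\textbf{Property (I3).} \cd{Arrive} takes $O(h)$ steps. In a fair history each relay ends, because the exit protocol of $L$ is bounded and so each member reaches its wait at line~15. Hence every holder of $L$ releases it, and every query returns.

Suppose that every \cd{Arrive} is followed by \cd{Depart}, so that every arrival reports, and that some nonempty batch never closes. Its members remain at line~15, so it receives at most $N$ reports. After the last one, some toggle $x$ is flagged. By Lemma~\ref{lem:flag}, applied to the last report on $x$, another report on $x$ is still to come. This is a contradiction. So every batch closes and every \cd{Depart} returns.

\medskip\noindent
\textbf{RMR complexity.} Each operation consists of at most one passage through $L$, at most one local wait, and $O(h)$ other steps.
\end{proof}

Use Algorithm TEAM for the locks $L$ and $M$, and put-or-take for the toggles. Theorems~\ref{thm:toggle} and~\ref{thm:generic} then give Theorem~\ref{thm:sep}(c).

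\section{Conclusion}\label{sec:conc}

Constant-RMR mutual exclusion does not require a queue. Golab's generic algorithm \cite{golab} turns a linearizable MutexQueue with bounded operations into an FCFS lock, at a cost of three operations and $O(1)$ further RMRs per passage. So on the machine of Theorem~\ref{thm:sep}, every such MutexQueue costs $\Omega(\sqrt{\log N})$ RMRs, although a constant-RMR lock exists.

On machines with CAS and toggles this gap is the largest possible, in the following sense. Whatever other primitives are available, Theorems~\ref{thm:generic} and~\ref{thm:toggle} turn a lockout-free lock with bounded exit and cost $R$ into an FCFS lock, with unbounded counters and arrays, of cost $O(R+\sqrt{\log N})$.

We do not know whether the gap can be larger on machines without toggles, or whether some set of standard hardware instructions separates the two problems. Our lower bound does not address amortized or randomized complexity. Finally, our FCFS locks have neither bounded memory nor a bounded exit protocol, and it would be useful to obtain both at the same RMR cost.

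\end{document}
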